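# Mean Activations Trap Softmax Attention: An Exponential Separation between SGD and MAC

Claude

*Autonomous unpublished manuscript*

## Abstract

The MAC optimizer of Seung, Lee and Ko preconditions each layer with one vector, the mean of its input activations. In a quadratic model, removing the outlying eigenvalue created by this mean saves a factor proportional to its size. We prove that in softmax attention the saving can be exponential in that size.

Suppose that the tokens share a large mean and that one key is the most useful on average. Then SGD with momentum, started from uniform attention, keeps the attention matrix nearly rank one for exponentially many steps, even if no query prefers that key. For high-dimensional random tokens and sequences of length $N$, with both query and key weights trained, SGD stays at chance level on a retrieval task for $e^{\Omega(N)}$ steps. MAC solves the task in $O(N\log N)$ steps.

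For two keys we find the exact constant in the exponent. We also show that, for every fixed preconditioner, the condition number limits the exponent of the worst-case convergence rate. Finally, we give an instance on which MAC converges while Adam, Muon and gradient descent with arbitrary step sizes never do.

## 1 Introduction

KFAC [2] preconditions a layer with two Kronecker factors, and FOOF [3] keeps only the activation factor. MAC [1] replaces that factor by the outer product of the mean activation. Its reported ImageNet gains are concentrated in transformers. After 100 epochs, SGD and MAC reach 78.1% and 78.0% with ResNet-50, but 69.1% and 73.5% with DeiT-Small. Seung et al. also observe that the attention matrices of a trained transformer are nearly rank one.

Their convergence theorem concerns a two-layer ReLU network, so it does not say what the mean does to attention. The classical explanation is that the mean creates a large eigenvalue, which limits the learning rate [4]. This predicts a polynomial slowdown.

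We show that attention has a much more severe failure mode, which arises in three stages. (i) The mean acts as a logit bias shared by all queries, and it moves about $S$ times faster than the query-specific logits, where $S$ is the relative size of the outlier. (ii) This bias moves toward the key that is best on average, and reaches size $\Omega(S)$ before the queries can differ appreciably. (iii) The softmax is then saturated, so the gradients needed to separate the queries have size $e^{-\Omega(S)}$.

Our contributions are as follows.

- **An exponential lower bound for SGD** (Theorem 5.5). It allows momentum, mini-batches and learning-rate schedules. With weight decay the failure is permanent.
- **A nearly linear upper bound for MAC** (Theorem 5.6). The two bounds give a separation of $e^{\Omega(N)}$ against $O(N\log N)$ for a self-attention head on random tokens (Theorem 5.7).
- **The role of the condition number $\kappa$.** With two keys and equiangular tokens, the plateau lasts $e^{(I+o(1))\kappa}$ for an explicit constant $I$ (Theorem 5.8). With arbitrary tokens and any fixed preconditioner, the worst-case error is $\Omega(t^{-2/(1+\kappa)})$ (Theorem 5.9).
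- **A separation from adaptive optimizers** (Theorem 5.10). Rescaling the gradient, globally or by coordinate, cannot always replace MAC's correction.

## 2 Related Work

The outlier caused by a nonzero mean, and centering as a remedy, go back to LeCun et al. [4, 5]. Karakida et al. [6] describe the corresponding Fisher outliers in deep random networks.

The work closest to ours is that of Schaul et al. [7] on "ray interference". They study a softmax bandit with one-hot contexts and a shared bias, which is a case of our equiangular model. They identify interference combined with saturation as a cause of plateaus. They analyze two contexts and two actions, and observe much longer plateaus in larger simulations. We prove a bound that is exponential in the problem size, from uniform initialization and for general tokens.

For tabular softmax policies, Mei et al. prove $O(1/t)$ convergence [8] and slow escape from an unfavorable initialization [9]. Li et al. [10] prove exponential lower bounds using a long chain of states. Our lower bound needs neither a chain nor an unfavorable initialization.

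For attention, Tarzanagh et al. [11] show that gradient descent can select tokens that are only locally optimal, and that overparameterization favors global convergence. Our trap occurs even when every logit matrix is representable. Varre et al. [13] derive attention sinks when all rows have the same target, whereas our sink can be suboptimal for every row. Goel et al. [14] prove fast convergence of a different preconditioned method for softmax attention. We know of no earlier proof that mean-activation preconditioning gives a superpolynomial speedup.

We borrow three ideas. The argument that a leading key keeps its lead appears, for decoupled rows, in [8, 12]. Logarithmic growth of margins is standard [15]. Theorem 5.10 builds on the observation in [5] that positive inputs give weight updates of a common sign.

## 3 Preliminaries

### 3.1 Notations

For a matrix $A$, we write $\|A\|$ for the spectral norm, $\|A\|_\infty$ for the largest absolute row sum, and $|A|_{\max}$ for the largest absolute entry. The centering matrix is $\Pi=\mathrm I-\mathbf 1\mathbf 1^\top/k$, with $k$ determined by context. The logistic function is $\sigma$, and $\odot$ is the entrywise product. Constants $c,C>0$ may change from line to line.

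### 3.2 Setup for Architecture and Training

There are $B$ sequences. Sequence $b$ has a set $I_b$ of $n$ queries and a set $J_b$ of $N\ge2$ keys. The sets $I_b$ partition the rows $x_i$ of $X\in\mathbb R^{Bn\times d}$. The sets $J_b$ index the rows of a matrix $Y$ of key tokens, and each contains key 1, such as a class token. The matrices $X$ and $Y$ are fixed. The head computes

$$Q=XW_q,\qquad K=YW_k/\sqrt{d_k},\qquad Z=QK^\top .$$

For $i\in I_b$, row $i$ of the attention matrix $T$ is the softmax of $(Z_{ij})_{j\in J_b}$, extended by zeros.

The loss $\mathcal L$ is a differentiable function of $T$ and of other parameters, which may be trained by any rule. We call $R_{ij}=-\partial\mathcal L/\partial T_{ij}$ the *utility* of key $j$ for query $i$. It may change at every step. The negative logit gradient is

$$G_{ij}=T_{ij}\sum_kT_{ik}(R_{ij}-R_{ik}),\qquad\text{so that } G=G\Pi. \tag{1}$$

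Training starts from $W_q=0$, and the iterates have the form

$$W_{q,t}=\sum_{s<t}c_{ts}\,MX^\top G_sK_s,\qquad c_{ts}\ge0 .$$

Learning rate $\eta$ and momentum $\beta$ give $c_{ts}=\eta(1-\beta^{t-s})/(1-\beta)$. Schedules, norm clipping and decoupled weight decay only change the coefficients. With $\bar x$ the mean query token,

$$M=\mathrm I\ \text{ for SGD},\qquad M=\mathrm I-\frac{\bar x\bar x^\top}{\rho+\|\bar x\|^2}\ \text{ for MAC}.$$

Adding a constant to a row of $Z$ does not change $T$. It therefore suffices to follow

$$Z_t\Pi=\sum_{s<t}c_{ts}\,PG_sC_{st},\qquad P=XMX^\top,\qquad C_{st}=\Pi K_sK_t^\top\Pi. \tag{2}$$

## 4 Mean Activation in the Attention Kernel

The kernel $P$ in (2) determines how the gradient of one query changes the logits of the others.

### 4.1 Kernel of SGD

For SGD, $P$ is the Gram matrix of the tokens. We compare its constant part with the remainder.

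**Definition 4.1 (Mean dominance).** For tokens that are not all equal, let

$$\Lambda=\max_{i,b}\sum_{k\in I_b}\big|x_i^\top x_k-\|\bar x\|^2\big|,\qquad S=\frac{n\|\bar x\|^2}{\Lambda}.$$

The number $S$ is a row-sum counterpart of $\|\bar x\|^2/\|\Sigma\|_F$, where $\Sigma$ is the token covariance. Seung et al. find the latter ratio to be large in practice.

Call the tokens *equiangular* if $B=1$ and $XX^\top=\mathrm I+a\mathbf 1\mathbf 1^\top$ with $a>0$ fixed. Then $\|\bar x\|^2=a+1/n$ and $\Lambda<2$, so $S>an/2$. A constant cosine similarity between tokens thus makes $S$ proportional to the sequence length.

### 4.2 Kernel of MAC and Adaptive Damping

Write $x_i=\alpha_i\bar x+\xi_i$ with $\xi_i\perp\bar x$, and let $\Xi$ have rows $\xi_i$.

**Proposition 4.2.** *Let $\lambda=Bn\rho$ and $\zeta=\max_i|\alpha_i-1|\le1$. The kernel of MAC satisfies*

$$\|P/\lambda-\mathrm I\|_\infty\le\|\Xi\Xi^\top/\lambda-\Pi\|_\infty+3\zeta+\rho/\|\bar x\|^2 .$$

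Unless stated otherwise, we use the damping

$$\rho=\operatorname{tr}\Sigma/(Bn). \tag{3}$$

When $d=Bn$, this is the trace-matching rule of [1]. When $d>Bn$, it is the same rule applied within the span of the query tokens. For equiangular tokens, $\zeta=0$ and $\Xi\Xi^\top=\Pi$, so the bound is $O(1/n)$.

## 5 Convergence Analysis

We first state the hypotheses. Each is required at every step up to the time considered. All proofs are in the Appendix.

**Assumption 5.1.** $|R_{ij}-R_{ik}|\le1$ for all $i\in I_b$ and $j,k\in J_b$.

This is a normalization, since a positive factor in the gradient can be moved into $c_{ts}$.

**Condition 5.2 (Popular key).** For every sequence $b$ and every $j\in J_b\setminus\{1\}$, we have $\frac1n\sum_{i\in I_b}(R_{i1}-R_{ij})\ge\gamma>0$.

**Condition 5.3 (Best keys).** Every query $i\in I_b$ has a key $j_i\in J_b$, independent of time, such that $R_{ij_i}-R_{ij}\ge\gamma>0$ for all other $j\in J_b$.

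**Condition 5.4 (Stable keys).** $\|C_{st}-\Pi\|_\infty\le\epsilon$ for all $s,t$.

Conditions 5.2 and 5.3 can hold together with $j_i\ne1$ for every $i$ (Section 6.1). Condition 5.4 holds with $\epsilon=0$ for frozen orthonormal keys. In Theorem 5.7 we prove it for trained keys.

### 5.1 Lower Bound for SGD

**Theorem 5.5 (SGD).** *Let $M=\mathrm I$. Suppose that Assumption 5.1 and Conditions 5.2 and 5.4 hold, with $\epsilon\le\gamma/16$ and $\gamma S\ge10$. Each step may use any subset of the sequences. Suppose that*

$$\Lambda\sum_{s<t}c_{ts}\le\frac{\gamma\,e^{\gamma^2S/1600}}{400\,BNS}\qquad\text{for all }t\le t_0. \tag{4}$$

*Then at every time $t\le t_0$ we have $T_{ij}\le e^{\gamma/160}T_{i1}$ for all $i,j$, and at least one of the following holds.*

1. *$T_{ij}\le e^{\gamma/20}T_{kj}$ for every key $j$ and any two queries $i,k$ of the same sequence.*
2. *$T_{i1}\ge1-2Ne^{-\gamma^2S/1600}$ for every query $i$.*

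In both cases the attention matrix of each sequence is nearly rank one.

**Remark.** With decoupled weight decay $\omega$ and any schedule satisfying $\eta_t\omega\le1$, the coefficients sum to at most $1/(\omega(1-\beta))$. An exponentially small weight decay on $W_q$ thus suffices for (4) to hold with $t_0=\infty$. With frozen orthonormal keys, the failure is then permanent.

### 5.2 Convergence of MAC

**Theorem 5.6 (MAC).** *Suppose that Assumption 5.1 and Conditions 5.3 and 5.4 hold, and that $\|P/\lambda-\mathrm I\|_\infty\le\epsilon$. Let $c_{ts}$ be nondecreasing in $t$, with $0<\eta_-\le\lambda c_{ts}\le\eta_+\le1$. Put $\gamma'=\gamma\eta_-/\eta_+$. If $\epsilon\le\gamma'^2/(1500\log N)$, then for every query $i$ and every $t\ge1$,*

$$1-T_{ij_i}(t)\le\frac{2N\log(1+Nt)}{\gamma\eta_-\,t}\,(1+Nt)^{24\epsilon/\gamma'} .$$

The last factor is bounded when $t$ is polynomial in $N$.

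We now apply both theorems to self-attention. Each sequence consists of a common first token and $n=N-1$ tokens of its own. All tokens are keys, and the latter $n$ are queries. There are $m=Bn+1$ tokens in total.

**Theorem 5.7 (Separation).** *Let the token coordinates be independent draws from a fixed sub-Gaussian law with mean $\mu\neq0$ and variance 1. Let $d,d_k\ge m^8$. Initialize $W_q=0$, and give $W_k$ independent $\mathcal N(0,1/d)$ entries. Train both matrices with momentum $\beta\in[0,1)$.*

*There are $c,C>0$, depending only on $\gamma$, $\beta$ and the token law, such that the following holds for $N\ge C$. With probability at least $1-e^{-m}$, simultaneously for all losses satisfying Assumption 5.1:*

1. *Under Condition 5.2, SGD with any constant learning rate $\eta\le m/d$ satisfies the conclusion of Theorem 5.5, with $S\ge cN$, for all $t\le e^{cN}/m^2$.*
2. *Under Condition 5.3, MAC with $\eta=(1-\beta)/(2d)$ satisfies $1-T_{ij_i}(t)\le CN\log(Nt)/t$ for every query $i$ and all $1\le t\le e^N$.*

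**Remark.** The token law may be a rescaled ReLU of a Gaussian. If instead $\mu=0$, the proof of part 2 applies to SGD itself, so the slowdown is caused by the mean.

**Remark.** The large dimensions serve only to control randomness and the motion of the keys. Take equiangular tokens with $d=n=N$ and the merged parameterization $Z=XAX^\top$, which is our model with $K=X$ frozen. Condition 5.4 then holds with $\epsilon=0$. Theorems 5.5 and 5.6 give $e^{\Omega(d)}$ against $O(d\log d)$ steps.

### 5.3 The Condition Number in the Exponent

Consider one sequence, two frozen orthonormal keys and fixed utilities. Put $z_i=Z_{i1}-Z_{i2}$ and $\Delta_i=R_{i1}-R_{i2}$. After rescaling time, preconditioned gradient flow is

$$\dot z=P\,(\Delta\odot\sigma'(z)),\qquad z(0)=0. \tag{5}$$

Write $\mathbb E$ for the average over queries. If $\mathbb E\Delta>0$, the best query-independent pattern attends only to key 1. The gain in average utility over that pattern is $\mathcal G=-\mathbb E[\Delta\,\sigma(-z)]$.

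**Theorem 5.8 (Length of the plateau).** *Fix the empirical distribution of $\Delta$, with $\mathbb E\Delta>0>\min_i\Delta_i$. Let $P=\mathrm I+(\kappa-1)\mathbf 1\mathbf 1^\top/n$, and let $t_\varepsilon$ be the first time at which $\mathcal G\ge\varepsilon$. For every sufficiently small fixed $\varepsilon>0$,*

$$\lim_{\kappa\to\infty}\frac{\log t_\varepsilon}{\kappa}=I:=\max_{0\le\tau<1/\max_i(-\Delta_i)}\mathbb E\log(1+\tau\Delta)>0 .$$

For gradient descent on equiangular tokens, $\kappa=1+an$. The constant $I$ is the normalized empirical likelihood statistic [16] for the hypothesis that $\Delta$ has mean zero. If $\Delta=\pm1$ and a fraction $\pi<1/2$ of the queries prefer key 2, then $I=\mathrm{KL}(\pi\,\|\,1/2)$.

The next result covers arbitrary tokens and preconditioners. The excess loss of (5) is $\mathcal E_\Delta(t)=\mathbb E\big[|\Delta|\,\sigma(-\operatorname{sgn}(\Delta)z(t))\big]$.

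**Theorem 5.9 (Every fixed preconditioner).** *Let $P\succ0$ and $n\ge2$. Let $\kappa$ be the condition number of $P^{-1}$ after symmetric rescaling to unit diagonal. There is $c=c(P)>0$ such that*

$$\sup_{\Delta\in[-1,1]^n}\mathcal E_\Delta(t)\ge c\,t^{-2/(1+\kappa)}\qquad\text{for all }t\ge1 .$$

Accuracy $\varepsilon$ therefore requires time of order at least $\varepsilon^{-(1+\kappa)/2}$ in the worst case. For least squares, the cost is linear in the condition number.

### 5.4 Adaptive Optimizers

Gradient normalization can make the coefficients exponentially large, which violates (4). It is nevertheless not a general remedy.

Let $d=n\ge12$ be divisible by 4, with one sequence and frozen keys $K=\mathrm I_2$. The first $3n/4$ queries have utilities $(1,0)$ and tokens $x_i=e_i+\mathbf 1/\sqrt n$. The others have utilities $(0,1)$ and tokens $x_i=e_i+(1+2/\sqrt n)\mathbf 1/\sqrt n$.

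**Theorem 5.10.** *On this instance, run full-batch gradient descent, normalized gradient descent, sign descent, AdaGrad, Adam, Lion or Muon from $W_q=0$. Allow any momentum, any nonnegative step sizes, and decoupled weight decay with $\eta_t\omega\le1$. Then the last $n/4$ queries never put more than half of their attention on their best key.*

*For large $n$, MAC with damping (3), learning rate $1/\operatorname{tr}\Sigma$ and no momentum satisfies $1-T_{ij_i}(t)\le C\,t^{-1+C/\sqrt n}\log(2t)$ for every query.*

## 6 Examples

### 6.1 Retrieval with a Partly Useful Token

Give each query a target key $j_i\ne1$, with distinct targets within a sequence. Let the values $V_j$ be orthonormal, and let

$$\mathcal L=-\sum_i\Big\langle V_{j_i}+\tfrac12V_1,\ \sum_jT_{ij}V_j\Big\rangle .$$

The utility is 1 on the target, $1/2$ on key 1, and 0 elsewhere. For $n\ge4$, Conditions 5.2 and 5.3 both hold with $\gamma=1/4$.

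In case 1 of Theorem 5.5, the average attention on the targets is at most $1.02/n$. In case 2 it is exponentially small. So in the setting of Theorem 5.7, with $B$ polynomial in $N$, SGD stays at or below essentially chance level for $e^{\Omega(N)}$ steps. MAC puts 99% of every query's attention on its target within $O(N\log N)$ steps.

### 6.2 Squared Loss with a Trained Value Weight

Take equiangular queries and two frozen orthonormal keys. Let $V_1,V_2$ be independent standard normal scalars. Query $i$ outputs $v(T_{i1}V_1+T_{i2}V_2)$ and has target $s_i(V_1-V_2)$. Here $s_i=1$ for nine tenths of the queries and $s_i=-1$ for the rest.

The loss of a query is half its expected squared error. Train $W_q$ on the total loss with a fixed learning rate and no momentum. Train $v$ from $v=1$ by gradient descent on the average loss, with step $1/2$.

**Proposition 6.1.** *With $M=\mathrm I$, the average loss stays at least $0.55$ for $e^{\Omega(n)}$ steps. With MAC, damped so that $P=\mathrm I$, it converges to its infimum $0.5$ at a rate independent of $n$.*

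## 7 Conclusions

In softmax attention, the outlier created by the mean activation enters the exponent of the training time. MAC's rank-one correction removes this exponential cost and prevents a collapse to rank-one attention.

The results concern one head with fixed input tokens and uniform initial attention. The upper bound needs nearly orthogonal centered queries. The lower bound needs a key that remains best on average, which not every task has. We have not analyzed MAC's attention-weighted value preconditioner. Whether this trap accounts for the ImageNet gains in [1] remains an empirical question.

# Appendix

## A Proof of Proposition 4.2

We have $M\xi_i=\xi_i$ and $M\bar x=\rho\bar x/(\rho+\|\bar x\|^2)$. Hence $P=\Xi\Xi^\top+\rho r\,\alpha\alpha^\top$, where $r=\|\bar x\|^2/(\rho+\|\bar x\|^2)$. Therefore

$$P/\lambda-\mathrm I=(\Xi\Xi^\top/\lambda-\Pi)+\frac{r\alpha\alpha^\top-\mathbf 1\mathbf 1^\top}{Bn}.$$

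The claim follows from $|r\alpha_i\alpha_k-1|\le3\zeta+(1-r)$. ∎

## B Proof of Theorem 5.5

### B.1 Notations

For a logit matrix $Z$, put $D_{ij}=Z_{i1}-Z_{ij}$ and

$$\operatorname{lead}(Z)=\min_{i,\,j\ne1}D_{ij},\qquad \operatorname{spr}(Z)=\max_{i,k,j}|D_{ij}-D_{kj}|.$$

The indices range over all queries and keys. Both quantities are positively homogeneous and unchanged by $Z\mapsto Z\Pi$. The lead is superadditive, and the spread $\operatorname{spr}$ is subadditive.

Set $\delta=\gamma/40$ and $\theta=\gamma^2S/1600$. Assumption 5.1 gives $\gamma\le1$, so $S\ge10$. Since $C_{st}^\top=C_{ts}$, Condition 5.4 gives

$$|gC_{st}-g|_{\max}\le\epsilon|g|_{\max}\qquad\text{for every row vector }g\text{ with zero sum}. \tag{6}$$

### B.2 Required Lemmas

**Lemma B.1.** *Let $q$ be a probability vector whose largest entry is $q_1$. Let $|r_j-r_k|\le1$ on its support. Put $g_j=q_j\sum_kq_k(r_j-r_k)$ and $h=q_1(1-q_1)$. Then $|g_j|\le q_j(1-q_j)\le h$ for all $j$. If also $r_1-r_j\ge\gamma$ for all $j\ne1$ in the support, then $g_1-g_j\ge\gamma h$ for all $j\neq1$.*

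*Proof.* The first claim follows from $q_j\le\min(q_1,1-q_1)$ for $j\ne1$.

For the second, $g_1\ge\gamma h$, which suffices if $g_j\le0$. Otherwise put $\bar r=\sum_kq_kr_k$. Then $g_j=q_j(r_j-\bar r)\le q_1(r_j-\bar r)$, so $g_1-g_j\ge q_1(r_1-r_j)\ge\gamma h$. ∎

**Lemma B.2.** *Suppose that $\operatorname{spr}(Z_s)\le\delta$ and $\operatorname{lead}(Z_s)\ge-\delta$. Let $G^b$ be $G_s$ with the rows outside $I_b$ set to zero. There is $h=h_{s,b}\ge0$ such that $|G^b|_{\max}\le1.2h$, and such that $F=XX^\top G^bC_{st}$ satisfies*

$$\operatorname{lead}(F)\ge\Lambda\gamma Sh/4,\qquad\operatorname{spr}(F)\le5\Lambda h .$$

*Proof.* If step $s$ does not use sequence $b$, take $h=0$. Otherwise fix $i_0\in I_b$, and let $q$ be the probability vector on $J_b$ proportional to $\exp(-\max(D_{i_0j},0))$. Its largest entry is $q_1$. Put $h=q_1(1-q_1)$.

The hypotheses give $|D_{ij}-\max(D_{i_0j},0)|\le\delta$. Thus $e^{-2\delta}\le T_{ij}/q_j\le e^{2\delta}$ for $i\in I_b$ and $j\in J_b$. By (1) and Lemma B.1,

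$$\Big|G_{ij}-q_j\sum_kq_k(R_{ij}-R_{ik})\Big|\le(e^{4\delta}-1)h\le\gamma h/8 .$$

In particular, $|G^b|_{\max}\le9h/8$. By (6), the matrix $U=G^bC_{st}$ satisfies $|U-G^b|_{\max}\le\gamma h/8$ and $|U|_{\max}\le1.2h$.

Let $\bar U_j$ be the average of $U_{ij}$ over $i\in I_b$. Apply Lemma B.1 with $r$ equal to the average utilities. Then $|\bar U_j-g_j|\le\gamma h/4$, so $\bar U_1-\bar U_j\ge\gamma h/2$ for every $j\ne1$.

By Definition 4.1, $|F_{ij}-\Lambda S\bar U_j|\le1.2\Lambda h$ for every query $i$. Hence $\operatorname{spr}(F)\le4.8\Lambda h$, and $\operatorname{lead}(F)\ge\Lambda h(\gamma S/2-2.4)\ge\Lambda\gamma Sh/4$. ∎

### B.3 Lower Bound for SGD

We classify steps recursively. Let $Z_t^+$ be the part of the sum (2) that comes from open steps $s<t$, and let $Z_t^-$ be the rest. Call step $t$ *open* if $\operatorname{lead}(Z_t^+)\le\theta$, and *saturated* otherwise. We prove by induction that, for $t\le t_0$,

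$$\operatorname{spr}(Z_t^+)\le\frac{20}{\gamma S}\operatorname{lead}(Z_t^+),\qquad|Z_t^-|_{\max}\le\delta/8. \tag{7}$$

**Consequences of (7).** We have $\operatorname{lead}(Z_t)\ge\operatorname{lead}(Z_t^+)-\delta/4\ge-\gamma/160$. This is the first assertion of the theorem.

If $t$ is open, then $\operatorname{spr}(Z_t)\le20\theta/(\gamma S)+\delta/2=\delta$. This gives case 1, and Lemma B.2 applies to step $t$.

If $t$ is saturated, then $1-T_{i1}\le Ne^{\delta/4-\theta}$ for every $i$, which gives case 2. Since $|G_{ij}|\le T_{ij}(1-T_{ij})\le1-T_{i1}$, we also have

$$|G_t|_{\max}\le1.01\,Ne^{-\theta}. \tag{8}$$

**Induction.** Statement (7) is trivial at $t=0$. Assume it at all earlier times. Summing Lemma B.2 over open steps and sequences gives

$$\operatorname{lead}(Z_t^+)\ge\frac{\Lambda\gamma S}4\sum_{s<t\text{ open}}\sum_bc_{ts}h_{s,b}\ge\frac{\gamma S}{20}\operatorname{spr}(Z_t^+). \tag{9}$$

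Also $\|XX^\top\|_\infty\le B\Lambda(S+1)\le1.1B\Lambda S$. By (6), (8) and (4),

$$|Z_t^-|_{\max}\le1.2\,B\Lambda SNe^{-\theta}\sum_{s<t}c_{ts}\le0.003\gamma\le\delta/8 .$$

This proves (7). ∎

## C Proof of Theorem 5.6

For $i\in I_b$ and $j\in J_b\setminus\{j_i\}$, now put $D_{ij}=Z_{ij_i}-Z_{ij}$. Define

$$p_i=T_{ij_i},\qquad h_i=p_i(1-p_i),\qquad a_i(t)=\eta_+\sum_{s<t}h_i(s),\qquad a_*=\max_ia_i .$$

We prove by induction that

$$\gamma'a_i(t)/2\le D_{ij}(t)\le3a_i(t). \tag{10}$$

This is trivial at $t=0$. Assume it for all $s<t$.

**All queries progress at comparable speeds.** At each time $s<t$, key $j_i$ leads its row, so $p_i\ge1/N$. By (10),

$$\frac{e^{-3a_i}}{2N}\le h_i\le\min\Big\{\frac{e^{3a_i}}N,\ Ne^{-\gamma'a_i/2}\Big\}.$$

So $e^{3a_i}$ grows by at least $\eta_+/N$ per step. Using $e^x\le1+2x$ on $[0,1]$, the quantity $e^{\gamma'a_i/2}$ grows by at most $\eta_+N$ per step. With $\tau=\eta_+t/N$, this gives

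$$\tfrac13\log(1+\tau)\le a_i(t)\le\frac2{\gamma'}\log(1+N^2\tau)\le\frac2{\gamma'}\log(1+Nt). \tag{11}$$

Suppose $\tau\le1/9$. While $a_i\le1/3$, its increments are at most $e\eta_+/N$. Hence $a_i(t)\le e\tau<1/3$ for every $i$, and $a_*/a_i\le9$.

Suppose $\tau\ge1/9$. Then (11) gives $a_*/a_i\le(6/\gamma')(1+2\log N/\log(10/9))$.

In both cases $a_*(t)\le(125\log N/\gamma')\,a_i(t)$. Therefore

$$6\epsilon a_*(t)\le\gamma'a_i(t)/2. \tag{12}$$

**Interference is small.** Let $U_t=\sum_{s<t}\lambda c_{ts}G_s$. By Lemma B.1, row $i$ of $G_s$ has entries of size at most $h_i(s)$, and

$$\gamma'a_i(t)\le(U_t)_{ij_i}-(U_t)_{ij}\le2a_i(t).$$

Write $P=\lambda(\mathrm I+E)$. Then

$$PG_sC_{st}/\lambda-G_s=EG_s+(\mathrm I+E)(G_sC_{st}-G_s).$$

The matrix $E$ does not depend on $s$. Summing over $s$ and using (6) therefore gives

$$|Z_t\Pi-U_t|_{\max}\le(2\epsilon+\epsilon^2)a_*(t)\le3\epsilon a_*(t). \tag{13}$$

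Together with (12), this proves (10).

**The rate.** Since $1-p_i\le Nh_i$, inequality (11) shows that some $s<t$ satisfies

$$1-p_i(s)\le\frac{2N\log(1+Nt)}{\gamma\eta_-t}.$$

The differences $(U_t)_{ij_i}-(U_t)_{ij}$ are nondecreasing in $t$. By (13), $D_{ij}(t)\ge D_{ij}(s)-12\epsilon a_*(t)$. Hence $1-p_i(t)\le e^{12\epsilon a_*(t)}(1-p_i(s))$, and (11) finishes the proof. ∎

## D Proof of Theorem 5.7

We use Bernstein's inequality [17, Corollary 2.8.3]. An average of $k$ independent variables of bounded sub-exponential norm deviates from its mean by more than $u\in(0,1)$ with probability at most $2e^{-cku^2}$.

Apply it with $u=m^{-3}$, first to the tokens and then, given the tokens, to $W_k$. With probability at least $1-e^{-m}$, all pairs of tokens satisfy

$$x_i^\top x_k/d=\mu^2+\mathbb 1_{i=k}+O(m^{-3}),\qquad(K_0K_0^\top)_{ik}=\mu^2+\mathbb 1_{i=k}+O(m^{-3}).$$

The rest of the proof is deterministic.

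**Initial geometry.** Both $x_i^\top\bar x$ and $\|\bar x\|^2$ equal $d(\mu^2+1/(Bn)+O(m^{-3}))$. It follows that $d/2\le\Lambda\le3d$ and $cN\le S\le CN$.

Also $\alpha_i=1+O(m^{-3})$, and $\Xi\Xi^\top/d=\Pi+O(m^{-3})$ entrywise. By (3), $\lambda=d(1+O(1/m))$. Proposition 4.2 then gives $\|P/\lambda-\mathrm I\|_\infty\le C/m$ for MAC. Finally,

$$\|C_{00}-\Pi\|_\infty\le Cm^{-2},\qquad\|\Pi YY^\top\Pi\|\le2d,\qquad\|P\|\le Cmd .$$

Suppose for now that Condition 5.4 holds with $\epsilon=1/m$. For SGD, $\Lambda\sum_sc_{ts}\le3mt/(1-\beta)$. Thus (4) holds for $t\le e^{cN}/m^2$ when $c$ is small, and part 1 follows.

For MAC, $\lambda c_{ts}\in[(1-\beta)/3,1]$. Theorem 5.6 applies with $\epsilon=C/m$, and its last factor is bounded for $t\le e^N$. Part 2 follows.

**Stability of the keys.** Assume inductively that Condition 5.4 holds with $\epsilon=1/m$ at all times before $t$. In particular, $\|\Pi K_s\|^2\le2$ for $s<t$. Let

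$$A=\frac{d\eta}{1-\beta}\sum_{s<t}\sum_i\max_j|(G_s)_{ij}| .$$

We claim that $A\le Cm^2$. For MAC this follows from (11), whose proof uses (10) only before time $t$.

For SGD, let $s_0<t$ be the last open step. Since $c_{s_0s}\ge\eta$, inequality (9) at time $s_0$ gives

$$\eta\Lambda\sum_{s<s_0\text{ open}}\sum_bh_{s,b}\le\gamma/400 .$$

These steps contribute at most $Cn$ to $A$. Step $s_0$ contributes at most $Cm^2$. By (8), the saturated steps contribute at most $Cm^2tNe^{-\theta}\le1$. This proves the claim.

The key update has a preconditioner $0\preceq M'\preceq\mathrm I$ for either optimizer. Hence

$$Q_s=\sum_{u<s}c_{su}PG_u\Pi K_u,\qquad\Pi(K_t-K_0)=\frac1{d_k}\sum_{s<t}c_{ts}(\Pi YM'Y^\top\Pi)G_s^\top Q_s .$$

We have $\sum_sc_{ts}\|G_s\|\le\sqrt m\,A/d$. It follows that $\|Q_s\|\le Cm^{3/2}A$ for $s\le t$, and

$$\|\Pi(K_t-K_0)\|\le Cm^2A^2/d_k\le Cm^{-2}.$$

The same bound holds at earlier times. For $m\times m$ matrices, $\|\cdot\|_\infty\le\sqrt m\|\cdot\|$. So $\|C_{su}-\Pi\|_\infty\le Cm^{-3/2}\le1/m$ for all $s,u\le t$, which closes the induction. ∎

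## E Proof of Theorem 5.8

Put $k=\kappa-1$. Equation (5) becomes

$$z_i=u_i+b,\qquad\dot u_i=\Delta_i\sigma'(z_i),\qquad b=k\,\mathbb Eu .$$

Introduce the clock $\tau=\int_0^te^{-b}\,dt$. Since $\sigma'(z)=e^{-z}\sigma(z)^2$,

$$e^{u_i}=1+\Delta_i\tau_i,\qquad\text{where }\tau_i=\int_0^\tau\sigma(z_i)^2\,d\tau\le\tau .$$

The function $\varphi(\tau)=\mathbb E\log(1+\tau\Delta)$ is strictly concave, with $\varphi(0)=0$ and $\varphi'(0)>0$. It tends to $-\infty$ at the end of its domain. So it has a maximizer $r_*$ and a unique positive zero $r_2>r_*$, with $\varphi'(r_2)<0$. Fix $r_1\in(r_*,r_2)$, and fix $r_3>r_2$ in the domain. The constants below do not depend on $k$.

For $\tau\le r_3$ we have $|u_i|\le C\tau$. Thus $|b|\le Ck$ there, and the clock reaches $r_3$ in finite time. Moreover,

$$\frac{db}{d\tau}=k\,\mathbb E[\Delta\sigma(z)^2e^{-u}]=k\,\sigma(b)^2(\mathbb E\Delta+O(\tau)).$$

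Hence $b\ge ck\tau$ on $[0,r_0]$ for a small constant $r_0\in(0,r_*)$. Since $1-\sigma(z_i)^2\le Ce^{-b}$,

$$\max_i|\tau-\tau_i|+|b/k-\varphi(\tau)|\le C\int_0^\tau e^{-b}\,d\tau. \tag{14}$$

Take a large constant $L$, and then take $k$ large. Let $r_L$ be the first $\tau\in[r_0,r_3]$ with $b\le L$, or $r_3$ if there is none. On $[0,r_L]$, the right side of (14) is at most $C(1/k+e^{-L})$, with $C$ independent of $L$.

Since $\varphi(r_3)<0$, we must have $r_L<r_3$ and $b(r_L)=L$. Then (14) makes $|\varphi(r_L)|$ arbitrarily small, so $r_L$ is arbitrarily close to $r_2$. At that point,

$$\mathcal G=-e^{-L}\,\frac1n\sum_i\frac{\Delta_i\sigma(z_i)}{1+\Delta_i\tau_i}\ge\varepsilon_0:=\tfrac12e^{-L}|\varphi'(r_2)| .$$

The same estimate gives $b\ge ck$ on $[r_0,r_1]$, and $b\le kI$ on $[r_1,r_L]$. Consequently $\int_0^{r_1}e^{-b}d\tau\le C/k$, and (14) improves to $b=k\varphi+O(1)$ on $[0,r_1]$. Also $\mathcal G\le Ce^{-ck}$ at $\tau=r_1$.

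The gain is nondecreasing along gradient flow. For fixed $\varepsilon\le\varepsilon_0$ and large $k$, we conclude that

$$\int_0^{r_1}e^b\,d\tau\le t_\varepsilon\le\int_0^{r_L}e^b\,d\tau .$$

Both integrals equal $e^{kI+o(k)}$. ∎

## F Proof of Theorem 5.9

Constants here may depend on $P$. Let $H=P^{-1}$ and $\theta=2/(1+\kappa)$. Choose $i$ to maximize $r=\sum_{k\ne i}|H_{ik}|/H_{ii}$. By Gershgorin's theorem, the eigenvalues of $\operatorname{diag}(H)^{-1}H$ lie in $[1-r,1+r]$. Hence $r\ge(\kappa-1)/(\kappa+1)=1-\theta$.

For $k\ne i$, choose $\Delta_k\in\{\pm1\}$ with $-H_{ik}=|H_{ik}|\Delta_k$. Let $\Delta_i=-\nu$ for a small $\nu\ge0$. Put

$$\ell=\sum_{k\ne i}\sigma(-\Delta_kz_k),\qquad u=Hz,\qquad\text{so that }\dot u_i=-\nu\sigma'(z_i).$$

If for $\nu=0$ we have $\ell(t)\ge1/8$ at all times, the theorem follows. Otherwise, by continuity in $\nu$, there is $t_1$ such that $\ell(t_1)\le1/8$ for all small $\nu$.

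Let $f_k=\Delta_k\sigma'(z_k)$ for $k\ne i$, and $f_i=0$. When $\ell\le1/2$, we have $\ell/(2\sqrt n)\le\|f\|\le\ell$. Therefore

$$\dot\ell=-f^\top Pf-f^\top Pe_i\,\dot u_i\le-c\ell^2+C_1\ell\,|\dot u_i| .$$

Since $u_i$ is monotone, $\tilde\ell=\ell e^{-C_1|u_i|}$ satisfies $d\tilde\ell/dt\le-c\tilde\ell^2$. Thus for $t\ge t_1$, as long as $|u_i|\le1/C_1$, we have $\ell\le e/8<1/2$ and $\ell\le C/(1+t)$.

It follows that $\Delta_kz_k\ge\log(1+t)-C$ for $k\ne i$. Row $i$ of $Hz=u$ then gives

$$z_i=\frac{u_i+\sum_{k\ne i}|H_{ik}|\Delta_kz_k}{H_{ii}}\ge(1-\theta)\log(1+t)-C .$$

This also holds on $[0,t_1]$ after enlarging $C$. Since $\sigma'(z_i)\le e^{-z_i}$, we obtain $|u_i(t)|\le C\nu(1+t)^\theta$.

Given $t_2\ge1$, choose $\nu=c\,t_2^{-\theta}$ with $c$ small. Then $|u_i|<1/C_1$ throughout $[0,t_2]$, so $z_i(t_2)\ge-C$. Hence $\mathcal E_\Delta(t_2)\ge\nu\sigma(-C)/n$. ∎

## G Proof of Theorem 5.10

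Let $\mathcal P$ be the cone of matrices $(w,-w)$, where $w\ge0$ equals a constant $w_+$ on the first $3n/4$ coordinates and a constant $w_-$ on the rest. For $W_q\in\mathcal P$, the two groups of queries have logit differences

$$z_+=2\Big(w_++\frac{\mathbf 1^\top w}{\sqrt n}\Big),\qquad z_-=2\Big(w_-+\frac{\mathbf 1^\top w}{\sqrt n}+\frac{2\cdot\mathbf 1^\top w}{n}\Big).$$

Since $2\cdot\mathbf 1^\top w/n\ge w_+$, we have $z_-\ge z_+\ge0$. Hence $\sigma'(z_-)\le\sigma'(z_+)$.

The negative gradient is $(g,-g)$ with $g=\sum_i\Delta_i\sigma'(z_i)x_i$. The vector $g$ is constant on each block, and every coordinate is at least

$$\sigma'(z_+)\Big[\tfrac34\sqrt n-\tfrac14\sqrt n\,(1+2/\sqrt n)-1\Big]=\sigma'(z_+)\,\frac{\sqrt n-3}2>0 .$$

So the negative gradient lies in $\mathcal P$.

The cone is preserved by nonnegative combinations and by entrywise signs. It is also preserved by division by the second-moment statistics of AdaGrad or Adam, which are positive, constant on blocks and equal in the two columns. Every nonzero element has rank one, so its polar factor, used by Muon, is a positive multiple of it. All iterates therefore remain in $\mathcal P$, and $z_-\ge0$ forever.

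For MAC, $\bar x$ is parallel to $\mathbf 1$ and $\|\bar x\|\ge1$. We have $\Xi=\Pi$, $\zeta\le2/\sqrt n$ and $\lambda=\operatorname{tr}\Sigma=1-1/(4n)$. Proposition 4.2 gives $\|P/\lambda-\mathrm I\|_\infty\le C/\sqrt n$. Apply Theorem 5.6 with $N=2$ and $\gamma=\eta_-=\eta_+=1$. ∎

## H Proof of Proposition 6.1

Put $D_i=T_{i1}-T_{i2}=\tanh(z_i/2)$. The loss of query $i$ is

$$1-vs_iD_i+v^2(1+D_i^2)/4\ \ge\ 1/2,$$

and $R_{i1}-R_{i2}=v(2s_i-vD_i)$. For $v\in(0,1]$, move the factor $3v$ into the coefficients. Then Assumption 5.1 and Condition 5.2 hold with $\gamma=1/5$.

The value update is

$$v\leftarrow(1-\vartheta/2)\,v+\mathbb E[sD]/2,\qquad\vartheta=\mathbb E[1+D^2]/2\le1 .$$

Since $\mathbb E[sD]\le\vartheta$, it preserves $v\in(0,1]$ whenever $\mathbb E[sD]\ge0$.

For $M=\mathrm I$, we verify this inequality within the induction of Appendix B. The coefficients do not depend on $t$, so all open steps precede all saturated steps. At open steps $Z_t^-=0$, and (7) gives $0\le\max z_i\le2\min z_i$ for large $n$. By concavity of $\tanh$ on $[0,\infty)$, the same holds for $D_i$. At saturated steps, every $D_i\ge1/2$.

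In both cases $\mathbb E[sD]\ge0$, so the induction continues for $e^{\Omega(n)}$ steps. Throughout, $D_i\ge0$, so every query with $s_i=-1$ has loss at least 1. The average loss is therefore at least $0.55$.

For MAC, choose $\rho$ with $\rho\|\bar x\|^2/(\rho+\|\bar x\|^2)=1/n$. This is possible because $\|\bar x\|^2>1/n$, and Appendix A gives $P=\mathrm I$. Then $z_i=s_iz$, and the recursion for $(z,v)$ does not involve $n$.

The variable $z$ increases strictly, and $v_{t+1}\ge(v_t+\tanh(z_t/2))/2$. So $v$ is bounded away from zero, which forces $z\to\infty$. The value update then gives $v\to1$, and the loss tends to $1/2$. ∎
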